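# Efficiency limits for regression by minimizing nested scale estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The least trimmed median (LTM) regression estimator of Croux, Rousseeuw and Van Bael has a 50% breakdown point and a gaussian efficiency of 22.8%. We ask how much more can be gained by nesting. We allow any number of nested L-statistics with nonnegative weights on the lower half of their arguments, any shift invariant seminorm as kernel, and finite sums of such statistics. Efficiency is computed from the influence function at the gaussian model, for objective functions with a square integrable score. If the inner stages are medians, the supremum of the efficiency over all depths, kernels and outer weights is an explicit integral, $e^*\approx 29.8\%$. This is less than the 33% attainable by ordinary S-estimators. With two stages, the efficiency is below 25% for an inner median and below 48.6% for arbitrary weights. In contrast, deep nesting of a sufficiently low quantile gives efficiencies arbitrarily close to 100%, and adding a small multiple of the LTM objective then secures the maximal breakdown point.

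*AMS Subject Classification:* 62F35, 62J05.

*Key words and phrases:* Breakdown point; efficiency bound; influence function; repeated median.

## 1 INTRODUCTION

Consider the linear model
$$y_i=\boldsymbol\beta^t\mathbf x_i+\alpha+\sigma\varepsilon_i\qquad(i=1,\dots,n)$$
with carriers $\mathbf x_i\in\mathbb R^{p-1}$ and i.i.d. errors independent of them. One way to estimate the slope is to make the quantities $r_i(\boldsymbol\beta)=y_i-\boldsymbol\beta^t\mathbf x_i$ as concentrated as possible:
$$\hat{\boldsymbol\beta}=\operatorname*{argmin}_{\boldsymbol\beta}\ s_n(r_1(\boldsymbol\beta),\dots,r_n(\boldsymbol\beta)),\tag{1.1}$$
where $s_n$ is a shift invariant scale estimator. For the least median of squares (Rousseeuw 1984), $s_n=s_{\rm LMS}$ is half the length of the shortest interval containing $h_p=[(n+p+1)/2]$ of the $r_i$. That estimator has the maximal breakdown point, but zero gaussian efficiency. Least trimmed squares reaches 7.1%.

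Croux, Rousseeuw and Van Bael (1996), henceforth CRV, used the nested L-estimators of Rousseeuw and Croux (1992) in (1.1). These apply one L-statistic to the distances $|r_i-r_j|$ as $j$ varies, and a second one to the results as $i$ varies. Their main example is the least trimmed median (LTM), with objective function
$$\frac1{h_p}\sum_{l=1}^{h_p}\{\operatorname*{median}_j|r_i-r_j|;\ 1\le i\le n\}_{(l)}.$$
One step of nesting thus triples the efficiency, to 22.8%. It is natural to hope for more from other weights, other kernels or further steps.

We therefore consider the following class. For a nonnegative random variable $X$ and a probability measure $\mu$ on $(0,1/2]$, put
$$Q_tX=\inf\{x;\ P(X\le x)\ge t\},\qquad L_\mu X=\int Q_tX\,d\mu(t).$$
A *kernel* is a nonzero seminorm $\kappa$ on $\mathbb R^{k+1}$ which vanishes at $(1,\dots,1)$. Examples are $|y_0-y_1|$, the range, the standard deviation, and the absolute value of any contrast. Given weights $\mu_0,\dots,\mu_k$ and $Y\sim F$, start from $V_k^F=\kappa$ and define
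$$V^F_{m-1}(y_0,\dots,y_{m-1})=L_{\mu_m}V_m^F(y_0,\dots,y_{m-1},Y),\qquad S(F)=L_{\mu_0}V_0^F(Y).\tag{1.2}$$
We call $k+1$ the *depth* of $S$. If all inner weights $\mu_1,\dots,\mu_k$ equal $\delta_t$, we say that $S$ has *level* $t$. Level $1/2$ will be called *median type*. The outer weight $\mu_0$ is always free.

A *nested objective function* $s$ is a finite sum of functionals (1.2). It has a given depth or level if all its terms do. Its sample version $s_n$ replaces $Q_t$ by the order statistic of rank $\lceil 2th_p\rceil$. (For the LTM this changes the inner rank from $[n/2]+1$ to $h_p$, but leaves the functional unchanged.) By formula (3.7) of CRV, their estimators can only have a 50% breakdown point if both weights are confined to $(0,1/2]$. All their 50% breakdown nested L-functionals therefore belong to our class, with depth two.

Table 1 summarizes the results. As in CRV, efficiency is computed from the influence function. The required differentiability is specified in Section 3.

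**Table 1.** Supremum of the gaussian efficiency over nested objective functions with a score

| inner stages | depth two | unrestricted depth |
|---|---|---|
| medians | between 22.8% and 25% | exactly $e^*\approx29.8\%$ |
| arbitrary | between 22.8% and 48.6% | 100% |

The closest earlier result is that of Hössjer (1992), who showed that S-estimators with a 50% breakdown point have gaussian efficiency at most 33%. Croux, Dehon and Yadine (2011) showed that this obstacle disappears for multivariate S-estimators. We borrow Hössjer's idea of turning a robustness requirement into a linear constraint on the score. His result does not cover nested estimators, and the main work here is to find out which scores nesting can produce. Repeated medians go back to Siegel (1982). Influence functions of two-stage repeated medians with general kernels were obtained by Hössjer, Rousseeuw and Croux (1994).

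Section 2 treats the breakdown point and Section 3 the score function. Section 4 gives the upper bounds, and Section 5 shows which efficiencies can be approached. The proofs are in the appendices.

## 2 BREAKDOWN AT FINITE SAMPLES

The comparison with $s_{\rm LMS}$ made by CRV extends to every depth.

**Lemma 1.** *If at least one term of a nested objective function is of median type, then there are constants $0<\gamma\le\delta<\infty$ such that $\gamma s_{\rm LMS}\le s_n\le\delta s_{\rm LMS}$ at every sample.*

Suppose the carriers are in general position, that is, no $p$ of them lie on an affine hyperplane of $\mathbb R^{p-1}$. CRV (Lemma 2 and the proof of Theorem 2) show that an objective function satisfying these two inequalities then yields the largest replacement breakdown point possible under regression equivariance. This gives:

**Corollary.** *Under the condition of Lemma 1, and for carriers in general position, the estimator (1.1) has breakdown point $([(n-p)/2]+1)/n$.*

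## 3 SCORE FUNCTION AND EFFICIENCY

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $q=\Phi^{-1}(3/4)$. Unless stated otherwise, $Y\sim\Phi$ and $E[\psi\eta]$ means $E[\psi(Y)\eta(Y)]$.

**Definition.** A nested objective function $s$ has *score* $\psi\in L^2(\Phi)$ if
$$\frac{s(F_\tau)-s(\Phi)}{\tau}\to E[\psi\eta]\quad\text{whenever}\quad\frac{\Phi-F_\tau}{\tau}\to\eta\phi\ \text{ uniformly}.\tag{3.1}$$
Here $\tau\downarrow0$ along a sequence, the $F_\tau$ are distribution functions, and $\eta$ is continuous with at most linear growth.

To first order, $F_\tau$ moves a residual $y$ to $y+\tau\eta(y)$. Since $s$ is invariant under reflection, $\psi$ is odd. Dilations correspond to $\eta(y)=y$, so
$$E[\psi Y]=s(\Phi)>0.\tag{3.2}$$
Positivity holds because $\kappa$, and hence each $V_m^\Phi$, is positive almost everywhere.

Let $T(K)$ denote any minimizer of $s$ evaluated at the law of $y-\boldsymbol\beta^t\mathbf x$, where $(\mathbf x,y)\sim K$. At $K_0=N(\mathbf 0,I_p)$ the objective is $s(\Phi)(1+|\boldsymbol\beta|^2)^{1/2}$, so $T(K_0)=\mathbf 0$.

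**Lemma 2.** *Let $s$ have score $\psi$. Let $dK_\epsilon=(1+\epsilon f(\mathbf x)\eta(y))\,dK_0$, where $f$ is bounded with mean zero and $\eta$ is smooth with compact support. Then, as $\epsilon\downarrow0$,*
$$T(K_\epsilon)=\epsilon\,E_{K_0}[IF(\mathbf x,y)f(\mathbf x)\eta(y)]+o(\epsilon),\qquad IF(\mathbf x,y)=\frac{\psi(y)}{E[\psi Y]}\,\mathbf x .$$

This is the influence function (4.5) of CRV. The corresponding gaussian efficiency is
$$e(s)=\frac{E[\psi Y]^2}{E[\psi^2]}.\tag{3.3}$$

We will need the scores of one family. Fix $t\in(0,1/2]$ and define the even function $g=g_t$ by
$$\Phi(\xi+g(\xi))-\Phi(\xi-g(\xi))=t.$$
Differentiating gives $g'(\xi)=\tanh(\xi g(\xi))$, so $0<g'<1$ on $(0,\infty)$. Put
$$A\eta(\xi)=\frac{(\eta\phi)(\xi+g(\xi))-(\eta\phi)(\xi-g(\xi))}{\phi(\xi+g(\xi))+\phi(\xi-g(\xi))}.$$
For $\eta(y)=y$ this equals $g(\xi)-\xi g'(\xi)$.

Take $c_1,\dots,c_k>0$, put $c_0=c_1+\dots+c_k$, and let $0<z\le q$. The *chain* $S_z$ is the functional of level $t$ with kernel $|\sum_{m=1}^kc_m(y_m-y_0)|$ and outer weight $\delta_u$, where $u=2\Phi(z)-1$. Define
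$$\ell_0=c_0z,\qquad \xi_m=\ell_{m-1}/c_m,\qquad \ell_m=c_m\,g(\xi_m)\qquad(m=1,\dots,k).\tag{3.4}$$

**Lemma 3.** *We have $S_z(\Phi)=\ell_k$. For $F_\tau$ as in (3.1) and odd $\eta$, the quotient $(S_z(F_\tau)-S_z(\Phi))/\tau$ tends to*
$$\dot S_z(\eta)=c_0\,\eta(z)\prod_{l=1}^kg'(\xi_l)+\sum_{m=1}^kc_m\,A\eta(\xi_m)\prod_{l=m+1}^kg'(\xi_l).\tag{3.5}$$
*A general $\eta$ enters only through its odd part. For small $\tau$ the quotients are bounded uniformly in $z\in(0,q]$.*

An *averaged chain* is the average of $S_z$ over an interval $[z_1,z_2]\subset(0,q]$. It is again of the form (1.2). On that interval the maps $z\mapsto\xi_m\pm g(\xi_m)$ have continuous positive derivatives. Changing variables in (3.5) shows that an averaged chain has a bounded score $\psi$ with compact support, and that
$$E[\psi\eta]=\frac1{z_2-z_1}\int_{z_1}^{z_2}\dot S_z(\eta)\,dz\quad\text{for every odd Borel }\eta\in L^2(\Phi).\tag{3.6}$$
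For $k=1$ these derivatives stay positive at $z=0$. The same argument therefore shows that the LTM has a score.

## 4 UPPER BOUNDS

At the gaussian model, every inner median is determined by an interval of probability one half. This leads to a comparison which holds for all kernels and depths.

**Lemma 4.** *Let $s$ be of median type, and let $F$ be a continuous distribution such that*

*(i) $F(I)\ge1/2$ for every interval $I$ with $\Phi(I)\ge1/2$;*

*(ii) $F([-z,z])\ge\Phi([-z,z])$ for $0\le z\le q$.*

*Then $s(F)\le s(\Phi)$.*

Up to reflection, the bounded intervals of gaussian probability one half are $[-a,b]$ with
$$a=a(v)=\Phi^{-1}(\tfrac12+v),\qquad b=b(v)=\Phi^{-1}(1-v),\qquad0<v\le\tfrac14 .$$
Define
$$e^*=2\int_0^{1/4}\frac{\{a\phi(a)+b\phi(b)\}^2}{\phi(a)^2+\phi(b)^2}\,dv .\tag{4.1}$$
Numerical integration gives $e^*=0.298$ to three decimals.

**Theorem 1.** *If $s$ is of median type and has score $\psi$, then*
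$$\frac{\psi(a(v))}{\phi(a(v))}\ge\frac{\psi(b(v))}{\phi(b(v))}\quad\text{for almost all }v\in(0,\tfrac14),\tag{4.2}$$
*and consequently $e(s)\le e^*$.*

The efficient score $\psi(y)=y$ violates (4.2) at every $v<1/4$. To compare with S-estimators, put $\rho(y)=\int_0^{|y|}\psi$ and suppose that $\rho$ has a finite limit. Integrating (4.2) against $1/4-v$ gives $E[\rho]\ge\rho(\infty)/2$, which is the condition that protects an M-scale against explosion up to 50% contamination. An S-estimator has to satisfy this one averaged inequality, whereas nested medians have to satisfy the whole family (4.2).

For the two-stage estimators of CRV we can say more. Put $R=q+g_{1/2}(q)\approx1.513$.

**Theorem 2.** *Let $s$ have depth two and score $\psi$.*

*(a) Whatever the weights, $\psi=0$ almost everywhere outside $[-R,R]$, and*
$$e(s)\le2\Phi(R)-1-2R\phi(R)<0.486 .$$

*(b) If $s$ is of median type, then $e(s)<0.25$.*

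Thus the equal outer weights of the LTM are already close to the best choice for an inner median.

## 5 ATTAINABLE EFFICIENCIES

In a chain, stage $m$ uses an interval of probability $t$ centered at $\pm\xi_m$. By (3.4), the coefficients allow us to place the centers $\xi_2,\dots,\xi_k$ anywhere in $(0,\infty)$. However, each center is computed from the earlier stages, and these also contribute to the score. The idea is to draw the centers at random from one distribution. Then all stages but the first two contribute the desired score on average. The contribution of the first two can be made geometrically small in $k$.

Let $\mathcal C_t$ be the set of scores of finite sums of averaged chains of level $t$. It is a convex cone, since kernels can be multiplied by positive constants. Let $\omega\ge0$ be a bounded Borel function on $(0,\infty)$ with bounded support. By a change of variables there is an odd bounded function $\psi_\omega$ such that, for all odd $\eta\in L^2(\Phi)$,
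$$E[\psi_\omega\eta]=\int_0^\infty\omega(\xi)\,\{(\eta\phi)(\xi+g(\xi))-(\eta\phi)(\xi-g(\xi))\}\,d\xi .\tag{5.1}$$

**Lemma 5.** *If $E[\psi_\omega Y]>0$, then $\psi_\omega$ belongs to the closure of $\mathcal C_t$ in $L^2(\Phi)$.*

For $t=1/2$ this shows that Theorem 1 is sharp.

**Theorem 3.** *The supremum of $e(s)$ over all objective functions of median type which have a score equals $e^*$. It is approached by finite sums of averaged chains.*

By the Corollary, all these estimators have the maximal breakdown point for carriers in general position. For small $t$ the intervals are short, and their mixtures come close to the efficient score.

**Theorem 4.** *Let $\epsilon>0$. For every sufficiently small $t>0$ there is an objective function of level $t$ which has a score and satisfies $e(s)>1-\epsilon$. Adding a sufficiently small positive multiple of the LTM objective preserves this inequality, and yields the maximal breakdown point for carriers in general position.*

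## 6 DISCUSSION

The low efficiency of the LTM has two separate causes. With two stages, residuals beyond $1.513\sigma$ have no first-order effect, whatever the weights. With inner medians, the score obeys (4.2), whatever the depth. Removing either restriction alone leaves the efficiency below one half. Removing both allows it to approach one.

High efficiency and a high breakdown point have long been combined by other means (Yohai 1987; Gervini and Yohai 2002). The estimators of Section 5 are not proposed as practical competitors. Their existence follows from a separation argument, their depth may be large, and we have not studied their maxbias curves or their consistency outside the jointly gaussian model. They serve to establish the exact limits in the last column of Table 1.

All our efficiency statements concern the quantity (3.3), and we do not prove asymptotic normality of the sample versions. The bounds do not cover stages that are M-estimators, nor the least quartile difference (Croux, Rousseeuw and Hössjer 1994), which takes a single quantile over all pairs. The exact suprema at depth two remain open.

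## Appendix A  Proofs of Sections 2 and 3

**Proof of Lemma 1.** Let $J$ be a shortest interval containing $h_p$ residuals. In any one term, shift invariance gives $\kappa\le Cs_{\rm LMS}$ on $J^{k+1}$, where $C$ is the maximum of $\kappa$ on $[-1,1]^{k+1}$. Every stage averages order statistics of rank at most $h_p$. By backward induction, $V_m\le Cs_{\rm LMS}$ on $J^{m+1}$, and the term itself is at most $Cs_{\rm LMS}$. Summing gives the upper bound.

Now take a term of median type. A nonzero seminorm dominates the absolute value of some nonzero linear form $\sum d_ly_l$. This form vanishes on constants, so its last nonzero coefficient $d_m$ has $m\ge1$. The stages are monotone and preserve constants, hence $V_m\ge|\sum_{l\le m}d_ly_l|$. Stage $m$ takes the order statistic of rank $h_p$, so $V_{m-1}\ge|d_m|s_{\rm LMS}$ everywhere. The remaining stages preserve this bound. $\square$

**Proof of Lemma 2.** Put $\nu=(1+|\boldsymbol\beta|^2)^{1/2}$ and $N(x)=\int_{-\infty}^x\eta\phi$. Under $K_\epsilon$, the variable $(y-\boldsymbol\beta^t\mathbf x)/\nu$ has distribution function $\Phi+\epsilon D_{\boldsymbol\beta}$, where
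$$D_{\boldsymbol\beta}(x)=E[f(\mathbf x)\{N(\nu x+\boldsymbol\beta^t\mathbf x)-N(\nu x)\}].$$
The objective is therefore $\nu\,s(\Phi+\epsilon D_{\boldsymbol\beta})$.

Applying (3.1) with $\eta=0$ and $\tau=\|F-\Phi\|_\infty^{1/2}$ shows that $s$ is continuous at $\Phi$ in the supremum norm. The $D_{\boldsymbol\beta}$ are uniformly bounded. Hence the objective is $\nu\{s(\Phi)+o(1)\}$ uniformly in $\boldsymbol\beta$, and its minimizers tend to zero.

As $\boldsymbol\beta\to\mathbf 0$, we have $D_{\boldsymbol\beta}=\boldsymbol\beta^tE[\mathbf xf(\mathbf x)]\,\eta\phi+o(|\boldsymbol\beta|)$ uniformly. Use (3.1) with $\tau=\epsilon|\boldsymbol\beta|$, along subsequences on which $\boldsymbol\beta/|\boldsymbol\beta|$ converges. The objective becomes
$$s(\Phi)(1+\tfrac12|\boldsymbol\beta|^2)-\epsilon\,\boldsymbol\beta^tE[\mathbf xf(\mathbf x)]\,E[\psi\eta]+o(|\boldsymbol\beta|^2+\epsilon^2).$$
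Comparison with $\boldsymbol\beta=\mathbf 0$ gives $T(K_\epsilon)=O(\epsilon)$. Completing the square and using (3.2) gives the result. $\square$

**Proof of Lemma 3.** We can write $V_m^F=W_m^F(c_1y_1+\dots+c_my_m-c_0y_0)$, where
$$W_k^F(w)=|w|,\qquad W_{m-1}^F(w)=Q_tW_m^F(w+c_mY),\qquad S_z(F)=Q_uW_0^F(-c_0Y)$$
and $Y\sim F$. Write $W_m=W_m^\Phi$. By induction, $W_{m-1}(w)=W_m(c_mg(w/c_m))$, and each $W_m$ is even with a continuous positive derivative on $(0,\infty)$. This gives $S_z(\Phi)=\ell_k$ and
$$W_m'(\ell_m)=\prod_{l>m}g'(\xi_l).\tag{A.1}$$
For $F$ near $\Phi$, a fixed bounded interval has probability greater than $1-t$, and $1-t\ge t$. Induction then gives $|W_m^F(w)-|w||\le C$ for all $w$. So the level sets below stay in a fixed compact set.

We claim that $W_m^{F_\tau}=W_m+\tau\dot W_m+o(\tau)$ uniformly on compact sets, with $\dot W_m$ continuous in $w$ and linear in $\eta$. This holds for $m=k$, with $\dot W_k=0$. Assume it for $m$, and put
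$$\ell=c_mg(w/c_m)\ge c_mg(0)>0,\qquad y_\pm=(\pm\ell-w)/c_m.$$
Uniformly for bounded $w$ and $\lambda$, the set $\{y;\ W_m^{F_\tau}(w+c_my)\le W_m(\ell)+\tau\lambda\}$ lies between two intervals whose endpoints are
$$y_\pm\pm\tau\,\frac{\lambda-\dot W_m(\pm\ell)}{c_mW_m'(\ell)}+o(\tau).$$
Its $F_\tau$-probability is therefore
$$t+\tau\Big\{\sum_\pm\phi(y_\pm)\frac{\lambda-\dot W_m(\pm\ell)}{c_mW_m'(\ell)}-(\eta\phi)(y_+)+(\eta\phi)(y_-)\Big\}+o(\tau).$$
The expression in braces is affine in $\lambda$, with a positive slope bounded away from zero. Its root is $\dot W_{m-1}(w)$, which proves the claim.

If $\eta$ is odd, then $A\eta$ is even. By induction all $\dot W_m$ are even, and
$$\dot W_{m-1}(w)=\dot W_m(\ell)+c_mW_m'(\ell)\,A\eta(w/c_m).$$
The same computation at the outer stage, with endpoints $\pm z$, gives the derivative $\dot W_0(\ell_0)+c_0W_0'(\ell_0)\eta(z)$. Together with (A.1), this is (3.5). For general $\eta$ the derivative is linear in $\eta$, and by reflection it is unchanged when $\eta(y)$ is replaced by $-\eta(-y)$. It thus depends only on the odd part.

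Finally, $|W_0^{F_\tau}-W_0|\le C\tau$ on the relevant compact set, and probabilities of intervals change by at most $C\tau$. Let $B(u)=W_0(c_0\Phi^{-1}((1+u)/2))$, so that $S_z(\Phi)=B(u)$. Then
$$B((u-C\tau)_+)-C\tau\le S_z(F_\tau)\le B(u+C\tau)+C\tau .$$
Since $B$ is Lipschitz on $[0,3/4]$, the quotients are uniformly bounded. $\square$

## Appendix B  Proofs and Computations of Section 4

**Proof of Lemma 4.** It suffices to treat one term. We first show that every $V_m^\Phi$ is convex and even. This holds for $\kappa$. If it holds for $V_m^\Phi$, then $I(V_m^\Phi(\mathbf y,y)\le x)\phi(y)$ is log-concave in $(\mathbf y,x,y)$. Integrating out a variable preserves log-concavity (Prékopa 1973). Hence
$$\{(\mathbf y,x);\ P(V_m^\Phi(\mathbf y,Y)\le x)\ge1/2\}$$
is convex. This set is the epigraph of $V_{m-1}^\Phi$. Evenness follows from the symmetry of $\Phi$.

Next we show that $V_m^F\le V_m^\Phi$, which is trivial for $m=k$. Assume it for some $m\ge1$ and fix $\mathbf y$. By convexity,
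$$I=\{y;\ V_m^\Phi(\mathbf y,y)\le V_{m-1}^\Phi(\mathbf y)\}$$
is an interval, and $\Phi(I)\ge1/2$. By (i), $F(I)\ge1/2$. On $I$ we have $V_m^F(\mathbf y,\cdot)\le V_{m-1}^\Phi(\mathbf y)$. Therefore $V^F_{m-1}(\mathbf y)\le V^\Phi_{m-1}(\mathbf y)$.

The function $V_0^\Phi$ is continuous and nondecreasing in $|y|$. For $u=2\Phi(z)-1\le1/2$, its $u$-quantile under $\Phi$ is thus $V_0^\Phi(z)$. On $[-z,z]$ we have $V_0^F\le V_0^\Phi(z)$, and by (ii) this interval has $F$-probability at least $u$. So the $u$-quantile of $V_0^F$ under $F$ is at most $V_0^\Phi(z)$. Now integrate with respect to $\mu_0$. $\square$

**Proof of Theorem 1.** Take a smooth function $Z\ge0$ with compact support in $(0,1/4)$, and extend it to an odd function of period $1/2$. For small $\tau>0$,
$$F_\tau=\Phi+\tau Z(\Phi)$$
is a distribution function. By periodicity, every interval of gaussian probability $1/2$ keeps that probability. This gives (i). The probability of $[-z,z]$ changes by $2\tau Z(\Phi(z)-1/2)$, which is nonnegative for $0\le z\le q$. This gives (ii).

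Lemma 4 and (3.1), with $\eta=-Z(\Phi)/\phi$, now yield
$$0\le\int\psi(y)Z(\Phi(y))\,dy=2\int_0^{1/4}Z(v)\Big\{\frac{\psi(a)}{\phi(a)}-\frac{\psi(b)}{\phi(b)}\Big\}dv.$$
Since $Z$ was arbitrary, (4.2) follows.

As $v$ runs through $(0,1/4)$, the point $a$ covers $(0,q)$ and $b$ covers $(q,\infty)$. We may thus define an odd function $\psi^*$ by
$$\psi^*(a)=M(v)\phi(a),\qquad\psi^*(b)=M(v)\phi(b),\qquad M(v)=\frac{a\phi(a)+b\phi(b)}{\phi(a)^2+\phi(b)^2}.\tag{B.1}$$
Then $E[(\psi^*)^2]=E[\psi^*Y]=e^*$. Moreover,
$$\{\psi^*(a)-a\}\phi(a)=-\{\psi^*(b)-b\}\phi(b)=\frac{\phi(a)\phi(b)\{b\phi(a)-a\phi(b)\}}{\phi(a)^2+\phi(b)^2}=:\Lambda(v),$$
and $\Lambda\ge0$ because $0<a<b$. By (4.2),
$$E[\psi\psi^*]-E[\psi Y]=2\int_0^{1/4}\Lambda(v)\Big\{\frac{\psi(a)}{\phi(a)}-\frac{\psi(b)}{\phi(b)}\Big\}dv\ge0 .$$
Using (3.2) and the Cauchy–Schwarz inequality, $0<E[\psi Y]\le(e^*E[\psi^2])^{1/2}$. $\square$

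**Proof of Theorem 2.** At depth two every kernel is a multiple of $|y_0-y_1|$.

(a) Let $\eta$ be smooth with compact support outside $[-R,R]$, and put $F_\tau=\Phi-\tau\eta\phi$. For $|z|\le q$ and $t\le1/2$, the interval $[z-g_t(z),z+g_t(z)]$ lies in $[-R,R]$, where $F_\tau=\Phi$. Hence in every term $V_0^{F_\tau}=V_0^\Phi$ on $[-q,q]$. Since $V_0^\Phi$ increases in $|z|$, the last step of the proof of Lemma 4 gives $s(F_\tau)\le s(\Phi)$.

Thus $E[\psi\eta]\le0$, and the same holds for $-\eta$. So $\psi$ vanishes almost everywhere outside $[-R,R]$. By Cauchy–Schwarz, $e(s)\le E[Y^2I(|Y|\le R)]\approx0.4854$.

(b) Here $s=\int S_z\,d\mu(z)$ for a finite measure $\mu$ on $(0,q]$, where $S_z$ is the chain with $t=1/2$ and $k=c_1=1$. Write $z=(b-a)/2$, so that $S_z(\Phi)=g(z)=(a+b)/2$. The range $0<z\le q$ corresponds to $v_0\le v<1/4$, where $v_0=1-\Phi(R)\approx0.0651$. In this range $q<b\le R$ and $a_0\le a<q$, with $a_0=R-2q\approx0.164$. Formula (3.5) becomes
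$$\dot S_z(\eta)=\frac{\{\phi(a)-\phi(b)\}\eta(z)+\phi(a)\eta(a)+\phi(b)\eta(b)}{\phi(a)+\phi(b)}.\tag{B.2}$$

Define an odd function $\eta_0$ as follows. It equals $0.68$ on $[a_0,q]$ and vanishes on $[0,a_0)$ and on $(R,\infty)$. On $(q,R]$ it is given by
$$\eta_0(b)=\frac{\big[\{\phi(a)+\phi(b)\}\frac{a+b}2-0.68\,\phi(a)-\{\phi(a)-\phi(b)\}\eta_0(z)\big]_+}{\phi(b)} .$$
By construction, $\dot S_z(\eta_0)\ge S_z(\Phi)$ for every $z\in(0,q]$.

The function $\eta_0$ is bounded and piecewise continuous, and it vanishes near zero. It is therefore an $L^2(\Phi)$-limit of bounded continuous odd functions $\eta$ with $\eta\ge\eta_0$ on $(0,\infty)$. The coefficients in (B.2) are nonnegative, so Lemma 3 and dominated convergence give
$$E[\psi\eta]=\int\dot S_z(\eta)\,d\mu(z)\ge s(\Phi).$$
In the limit, $E[\psi\eta_0]\ge E[\psi Y]$. Cauchy–Schwarz and numerical integration now give
$$e(s)\le E[\eta_0^2]=2\Big\{0.68^2(\tfrac14-v_0)+\int_{v_0}^{1/4}\eta_0(b)^2dv\Big\}\approx2(0.0855+0.0367)<0.25.\qquad\square$$

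Table 2 lists values from which both numerical integrals can be checked. The function $\eta_0(b(v))$ jumps at $v\approx0.1983$, where $z=a_0$.

**Table 2.** Values for the two numerical integrals

| $v$ | .025 | .050 | .075 | .100 | .125 | .150 | .175 | .200 | .225 | $.250^-$ |
|---|---|---|---|---|---|---|---|---|---|---|
| integrand of (4.1) | .120 | .288 | .445 | .579 | .687 | .771 | .834 | .877 | .902 | .910 |
| $\eta_0(b(v))$ | 0 | 0 | 0 | .143 | .262 | .360 | .445 | .687 | .673 | .669 |

## Appendix C  Proofs of Section 5

**Proof of Lemma 5.** Let $\pi$ be the probability distribution on $(0,\infty)$ with density proportional to
$$\omega(\xi)\,g(\xi)\,\{\phi(\xi+g(\xi))+\phi(\xi-g(\xi))\}.$$
Then $E[\psi_\omega\eta]$ is a fixed positive multiple of $E_\pi[A\eta/g]$. Put $\theta(\xi)=\xi g'(\xi)/g(\xi)$ and $\bar\theta=E_\pi[\theta]$. Taking $\eta(y)=y$ shows that the hypothesis is equivalent to $\bar\theta<1$.

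Let $\chi\in L^2(\Phi)$ be an odd Borel function with $E[\psi\chi]\ge0$ for all $\psi\in\mathcal C_t$. By the separation theorem for closed convex cones, it suffices to prove
$$E_\pi[A\chi/g]\ge0.\tag{C.1}$$
Below, $C$ denotes constants which may depend on $t$, $\pi$ and $\chi$, but not on $k$ or on the $\xi_m$.

*Step 1: prescribing the centers.* Fix $k\ge2$. By (3.6), for every choice of coefficients we have $\dot S_z(\chi)\ge0$ for almost all $z\in(0,q)$. Multiplying all coefficients by a positive constant changes neither the $\xi_m$ nor this inequality. With $c_k=1$, Fubini's theorem shows that the exceptional points $(c_1,\dots,c_{k-1},z)$ form a null set in $\mathbb R^k$. Its image under the smooth map to $(\xi_1,\dots,\xi_k)$ given by (3.4) is also a null set.

Conversely, every $(\xi_1,\dots,\xi_k)\in(0,q)\times(0,\infty)^{k-1}$ comes from a chain. Start with $\ell_k=1$, and put
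$$c_m=\ell_m/g(\xi_m),\qquad\ell_{m-1}=c_m\xi_m\qquad(m=k,\dots,1).$$
Then $z=c_1\xi_1/c_0<q$. For almost all $(\xi_1,\dots,\xi_k)$, this chain satisfies $\dot S_z(\chi)\ge0$.

Put $P_m=\prod_{l>m}\theta(\xi_l)$ and $D=(c_2+\dots+c_k)/\ell_1$. Neither $D$ nor $P_1,\dots,P_k$ depends on $\xi_1$. The recursion gives
$$\prod_{l>m}g'(\xi_l)=\frac{P_m}{\ell_m},\qquad\frac{c_0}{\ell_1}=\frac1{g(\xi_1)}+D,\qquad z=\frac{\xi_1}{1+Dg(\xi_1)}.\tag{C.2}$$
The inequality $\dot S_z(\chi)\ge0$ thus reads
$$\sum_{m=2}^kP_m\frac{A\chi(\xi_m)}{g(\xi_m)}\ge-P_1\Big\{\frac{A\chi(\xi_1)}{g(\xi_1)}+\Big(\frac1{g(\xi_1)}+D\Big)g'(\xi_1)\chi(z)\Big\}.\tag{C.3}$$

*Step 2: the first two stages.* Choose $\Delta_0\in(0,q)$ such that $g(\xi)-\xi g'(\xi)\ge g(0)/2$ on $[0,\Delta_0]$. On this interval $g'(\xi_1)\le C\xi_1$, and
$$\frac{dz}{d\xi_1}=\frac{1+D\{g(\xi_1)-\xi_1g'(\xi_1)\}}{\{1+Dg(\xi_1)\}^2}\ge\frac1{C(1+D)}.$$
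Also $|A\chi(\xi)|\le|\chi(\xi+g(\xi))|+|\chi(\xi-g(\xi))|$, and $1\pm g'$ is bounded away from zero on bounded intervals. For $0<\Delta\le\Delta_0$, Cauchy–Schwarz therefore gives
$$\frac1\Delta\int_0^\Delta|A\chi(\xi_1)|\,d\xi_1\le C\Delta^{-1/2},\qquad\frac1\Delta\int_0^\Delta|\chi(z)|\,d\xi_1\le C(1+D)^{1/2}\Delta^{-1/2}.$$
The average over $\xi_1\in(0,\Delta)$ of the absolute value of the braces in (C.3) is then at most $C\{\Delta^{-1/2}+(1+D)^{3/2}\Delta^{1/2}\}$. Take $\Delta=\Delta_0(1+D)^{-3/2}$. For almost all $(\xi_2,\dots,\xi_k)$ we obtain
$$\sum_{m=2}^kP_m\frac{A\chi(\xi_m)}{g(\xi_m)}\ge-C\,P_1(1+D)^{3/4}.\tag{C.4}$$

*Step 3: random centers.* Let $\xi_2,\dots,\xi_k$ be independent with law $\pi$. Then $E[P_m]=\bar\theta^{\,k-m}$, and $P_m$ is independent of $\xi_m$. Since $\pi$ has a bounded density with bounded support, (C.4) holds almost surely and its left side is integrable.

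The ratio $D$ can be exponentially large in $k$. However, (C.2) and $g'\le1$ give
$$P_1D=\sum_{m=2}^kc_m\prod_{l=2}^kg'(\xi_l)\le\sum_{m=2}^kc_m\prod_{l>m}g'(\xi_l)=\sum_{m=2}^k\frac{P_m}{g(\xi_m)} .$$
As $g\ge g(0)$ and $\bar\theta<1$, it follows that $E[P_1(1+D)]\le C$. By Hölder's inequality,
$$E[P_1(1+D)^{3/4}]\le E[P_1]^{1/4}\,E[P_1(1+D)]^{3/4}\le C\,\bar\theta^{\,(k-1)/4}.$$
Taking expectations in (C.4) yields
$$\frac{1-\bar\theta^{\,k-1}}{1-\bar\theta}\,E_\pi[A\chi/g]\ge-C\,\bar\theta^{\,(k-1)/4}.$$
Letting $k\to\infty$ proves (C.1). $\square$

**Proof of Theorem 3.** For $t=1/2$, the formula $v=1-\Phi(\xi+g(\xi))$ defines a smooth bijection from $(0,\infty)$ onto $(0,1/4)$, with $\xi+g(\xi)=b(v)$ and $\xi-g(\xi)=-a(v)$. For odd $\eta$, definition (B.1) gives
$$E[\psi^*\eta]=2\int_0^{1/4}M(v)\,\{(\eta\phi)(b)-(\eta\phi)(-a)\}\,dv .$$
For $j>4$, put $\omega_j(\xi)=2M(v)\,|dv/d\xi|\,I(v>1/j)$. Then $\psi_{\omega_j}$ equals $\psi^*$ on $\{y;\ a(1/j)<|y|<b(1/j)\}$ and vanishes elsewhere. Hence $E[\psi_{\omega_j}Y]>0$, and $\psi_{\omega_j}\to\psi^*$ in $L^2(\Phi)$.

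By Lemma 5, $\psi^*$ lies in the closure of $\mathcal C_{1/2}$. The ratio (3.3) is continuous at $\psi^*$, where it equals $e^*$. Together with Theorem 1, this proves the assertion. $\square$

**Proof of Theorem 4.** Multiplying $y$ by a smooth even cutoff gives a smooth odd function $\psi$ with compact support, nonnegative on $(0,\infty)$, for which the ratio (3.3) exceeds $1-\epsilon$. Put $\Psi(y)=\int_y^\infty\psi$. This function is smooth, even and nonnegative, with compact support. Take $\omega=\Psi/g_t$.

Let $\xi_\pm(y)$ be the solutions of $\xi\pm g_t(\xi)=y$. They exist on any given compact set once $t$ is small. Extend (5.1) to the whole line by symmetry and change variables. This gives
$$\psi_\omega(y)=-\frac d{dy}\Psi_t(y),\qquad\Psi_t(y)=\frac12\int_{\xi_+(y)}^{\xi_-(y)}\frac{\Psi(\xi)}{g_t(\xi)}\,d\xi ,$$
on a fixed compact interval outside of which $\psi_\omega$ vanishes for all small $t$.

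By the implicit function theorem, $g_t(\xi)=tG(t,\xi)$, where $G$ is smooth near $t=0$ and $G(0,\xi)=1/(2\phi(\xi))$. Likewise $\xi_\pm$ is smooth in $(t,y)$, with $\xi_\pm(y)=y\mp tG(0,y)+O(t^2)$. So $t\Psi_t(y)$ is smooth in $(t,y)$ and equals $t\Psi(y)+O(t^2)$. It follows that $\Psi_t(y)$ extends smoothly to $t=0$, with value $\Psi(y)$. Hence $\psi_\omega\to-\Psi'=\psi$ uniformly as $t\to0$.

For all small $t$ we therefore have $E[\psi_\omega Y]>0$, and the ratio (3.3) for $\psi_\omega$ exceeds $1-\epsilon$. By Lemma 5, the same is true of some element of $\mathcal C_t$.

Finally, scores are additive and the LTM has a score. Adding a small positive multiple of its objective function thus keeps the efficiency above $1-\epsilon$. The added term is of median type, so the Corollary applies. $\square$
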